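# DISTRIBUTIONALLY ROBUST STOCHASTIC PROGRAMMING WITH INDEPENDENT COMPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observations are needed for a distributionally robust problem with a law invariant uncertainty set, when the unknown reference measure is a product of $m$ arbitrary marginals. For losses with bounded differences we determine the minimax error of estimating the worst case expectation, for all $m$ and all sample sizes $N\ge2$. The result is sharp up to universal constants for functionals that are concave in the distribution, which covers all $\phi$-divergence balls and spectral risk measures. For all other law invariant sets it is sharp up to a factor $\ln N$. The upper bounds are attained by the product of the empirical marginals, which can need exponentially fewer observations than the usual sample average approximation. We also show that an arbitrary event of probability $t$ is detected with $O(t^{-1/(k+1)}\ln(e/t))$ observations once it is enlarged by changes in $k$ components, and that this exponent is optimal. This gives safe approximations of ambiguous chance constraints. The results concern sample size, not running time.

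**Key words.** Law invariance, $\phi$-divergence, product measures, minimax rates, sample average approximation, ambiguous chance constraints

**AMS subject classifications.** 90C15, 62C20, 60E15

## 1. Introduction.

We are concerned with the problem

$$\operatorname*{Min}_{x\in\mathcal X}\ \rho_P(G(x,\cdot)),\qquad \rho_P(Z):=\sup_{Q\in\mathfrak M(P)}\mathbb E_Q[Z],\tag{1.1}$$

where $\mathfrak M(P)$ is a law invariant uncertainty set around a reference distribution $P$ of $\xi=(\xi_1,\dots,\xi_m)$. The distribution $P$ is known only through $N$ independent observations.

Shapiro [20] draws two consequences from law invariance. One can replace $P$ by the empirical measure, which gives the sample average approximation (SAA). One can also rewrite an ambiguous chance constraint as an ordinary one with a smaller risk level (see also [9]). Both reductions can demand an enormous sample. In [20, Example 4.1], estimating the essential supremum of a sum of 100 independent uniform variables within 10% takes on the order of $10^{14}$ observations or more. For a Kullback–Leibler ball of radius $c$, a risk level $\varepsilon$ becomes roughly $e^{-c/\varepsilon}$.

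For unstructured $P$ this is unavoidable, because the worst case depends on events that the sample does not contain. Rates in that setting are given by Bartl and Tangpi [1], Duchi and Namkoong [5], Levy et al. [15] and Li [16]. In the example above, however, the components are independent. Recombining the observed components produces $N^m$ scenarios, and the largest sum over them has mean $mN/(N+1)$. Thus $N=10$ already gives a mean error below 10%. We ask how much of this gain is due to independence alone, with no additivity, monotonicity or continuity of the loss and no assumption on the marginals.

Theorem 2 answers this question for losses that change by at most one when one component changes. For instance, for a Kullback–Leibler ball of radius $L\ge1$ and $2\le N\le e^L$, the minimax error is of order

$$\sqrt{\frac mN}+\min\Big\{m,\ \frac{\sqrt{mL}}{N}+\frac{L}{\ln N}\Big\}.\tag{1.2}$$

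For large $m$, an error $\varepsilon\sqrt m$ therefore needs of order $\varepsilon^{-2}+\sqrt L/\varepsilon$ observations. The usual SAA can need a number exponential in $L$. Theorem 11 treats chance constraints. It holds for every Borel event, and its sample size does not depend on $m$.

The product of empirical marginals is a known estimator. Kuntz, Crucinio and Johansen [11] study it for expectations. Guo et al. [7] use it for learning problems with finite supports or a monotonicity property. Lauer and Zähle [13] estimate risk measures of sums of independent claims, and Gong et al. [6] estimate quantiles outside the sample range by exploiting a multivariate model. For rare chance constraints, Nemirovski and Shapiro [19] and Choi et al. [4] reduce the sample size under assumptions on the distribution and on the constraint function. To our knowledge, neither the rate (1.2) nor its general form has been obtained before.

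Several tools are borrowed. The upper bound plants a point in the data, as in the proof of the spread lemma by Mossel et al. [18], and uses a sequential coupling in the manner of Marton [17]. The lower bound uses linear codes as in secret sharing. The variance estimate behind Theorem 11 is related to global hypercontractivity [10], although our proof is direct.

Section 2 states the minimax theorem, and sections 3 and 4 prove its two halves. Section 5 deals with optimization and with ambiguous chance constraints.

Throughout, $P=P_1\times\dots\times P_m$ on a product $\Xi$ of standard Borel spaces. The data form an array $D=(\xi_{ij})$ of independent variables $\xi_{ij}\sim P_i$, $i\le m$, $j\le N$. For $J\in\mathcal J:=\{1,\dots,N\}^m$ put $D_J:=(\xi_{1J_1},\dots,\xi_{mJ_m})$. Let $u$ be the uniform measure on $\mathcal J$. The product of the empirical marginals, $\hat P$, is the distribution of $D_J$ for $J\sim u$. Note that $\mathbb E\hat P=P$. We write $Pf$ for $\int f\,dP$, $d$ for the Hamming distance, and $\mathrm{KL}$ for the Kullback–Leibler divergence. Total variation distance takes values in $[0,1]$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, which we do not optimize. Finally, $\Lambda$ is a standard exponential variable independent of everything else.

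## 2. The minimax rate.

As in [20, section 4.1], we view a law invariant worst case functional as a function of the cdf $F$ of the loss. For bounded losses it has the Kusuoka form [12]

$$\rho(F)=\sup_{\mu\in\mathcal K}\int\mathsf{AV@R}_t(F)\,d\mu(t),\qquad \mathsf{AV@R}_t(F):=\frac1t\int_0^tF^{-1}(1-s)\,ds,\tag{2.1}$$

where $\mathcal K$ is a nonempty set of probability measures on $(0,1]$. We take (2.1) as the definition. We write $\rho(Z)$ for the value at the cdf of $Z$, and $\rho_P(G)$ when $Z=G(\xi)$ with $\xi\sim P$. The functional is subadditive, positively homogeneous, translation equivariant and monotone in the stochastic order. The worst case probability of an event of reference probability $s$ is

$$\mathfrak p(s)=\sup_{\mu\in\mathcal K}\int\min\{1,s/t\}\,d\mu(t).$$

The function $\mathfrak p(s)$ is nondecreasing, and $\mathfrak p(s)/s$ is nonincreasing.

**Definition 1.** *The functional $\rho$ is* concave in the distribution *if $F\mapsto\rho(F)$ is concave. A measurable $G:\Xi\to\mathbb R$ has* bounded differences *if $|G(\xi)-G(\xi')|\le d(\xi,\xi')$ for all $\xi,\xi'$.*

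Every $\phi$-divergence functional is concave in the distribution, since it is an infimum of expectations [20, (3.18)]. This includes $\mathsf{AV@R}_t$, and hence spectral risk measures are concave in the distribution too. A function with bounded differences has oscillation at most $m$. Other bounds on the differences are handled by scaling.

Define

$$a:=\sqrt{\frac mN},\qquad r:=\sup_{1/N\le t\le1}\frac{\mathfrak p(t)}{\sqrt{Nt}},\qquad \delta(L):=\min\Big\{m,\frac{\sqrt{mL}}N+\Big\lfloor\frac L{\ln N}\Big\rfloor\Big\},$$

and

$$\mathcal R:=a+r+\rho(\delta(\Lambda)).\tag{2.2}$$

**Theorem 2.** *Let $m\ge1$, $N\ge2$, and let $\rho$ be of the form* (2.1).

(i) *Let $P$ be a product measure and let $G$ have bounded differences. If $\rho$ is concave in the distribution, then*

$$\mathbb E|\rho_{\hat P}(G)-\rho_P(G)|\lesssim\mathcal R.$$

*For arbitrary $\rho$ we have $\mathbb E[\rho_P(G)-\rho_{\hat P}(G)]_+\lesssim\mathcal R$ and $\mathbb E|\rho_{\hat P}(G)-\rho_P(G)|\lesssim\mathcal R\ln N$.*

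(ii) *There are a product space $\Xi$ and a function $G$ with bounded differences such that every estimator of $\rho_P(G)$ from $N$ observations has expected absolute error $\gtrsim\mathcal R$ for some product measure $P$.*

EXAMPLE 2.1. Let $L\ge1$, and let $\rho$ be either $\mathsf{AV@R}_{e^{-L}}$ or the functional of the Kullback–Leibler ball of radius $L$. Both uncertainty sets contain the distribution conditioned on $\{\Lambda>L\}$, so $\rho(\delta(\Lambda))\ge\delta(L)$. Every $Q$ in either set satisfies $\mathbb E_Q\Lambda\le2L+2\ln\mathbb Ee^{\Lambda/2}\le4L$. Dropping the integer part in $\delta$ and using Jensen's inequality gives

$$\rho(\delta(\Lambda))\le4\min\{m,\sqrt{mL}/N+L/\ln N\}.$$

Since $r\le1$, this proves (1.2) for $N\le e^L$.

Now let $\varepsilon\in(0,1]$ and $m\ge CL^2/\varepsilon^2$, with $C$ a large universal constant. By the same bounds, the sample size necessary and sufficient for expected error $\varepsilon\sqrt m$ is

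$$N\asymp\varepsilon^{-2}+\varepsilon^{-1}\sqrt L.$$

For comparison, let $G$ be a sum of $m\ge L$ fair bits, so that $\rho_P(G)-m/2\gtrsim\sqrt{mL}$. The usual SAA estimate is at most the sample maximum, whose mean is at most $m/2+\sqrt{(m\ln N)/2}$. For large $L$ it needs $\ln N\gtrsim L$ to reach error $\sqrt m$.

REMARK 2.1. For the essential supremum we have $\mathcal R\ge m$. For the total variation set $\|dQ/dP-1\|_1\le c<2$, formula (3.25) of [20] gives $\mathcal R\ge cm/2$. For these functionals independence alone gives no uniform guarantee. The gain for uniform variables in section 1 also uses the particular marginals.

## 3. Upper bound.

We prove Theorem 2(i) in several steps. Fix $P$ and $G$. Let $\Phi_t$ and $\hat\Phi_t$ denote $\mathsf{AV@R}_t$ of $G$ under $P$ and $\hat P$, respectively.

### 3.1. Entropy and concentration.

Besides the Efron–Stein and bounded differences inequalities, we use two facts about a bounded function $Z=Z(D)$.

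(C1) [14, Corollary 4.7] Suppose that for each $D$ there are $\alpha_{ij}\ge0$ with $\sum\alpha_{ij}^2\le v$ such that $Z(D)-Z(D')\le\sum\alpha_{ij}\mathbf 1\{\xi_{ij}\ne\xi'_{ij}\}$ for all $D'$. Then $Z$ deviates from its median by $s$ or more with probability at most $4e^{-s^2/(4v)}$.

(C2) [3, Theorem 2] Let $Z^{ij}$ be the value of $Z$ after entry $(i,j)$ is resampled independently. If $\sum[Z-Z^{ij}]_+^2\le v$ almost surely, then $\ln\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\lambda^2v$ for all $\lambda>0$.

Put $\psi(w):=w\ln w-w+1$. For $M\ge1$ and $\lambda>0$,

$$(w-1)^2\le2M\psi(w)\qquad(0\le w\le M),\tag{3.1}$$

$$w^2\le2(M/\ln M)\,\psi(w)\qquad(e^2\le w\le M),\tag{3.2}$$

$$\lambda w\le\psi(w)+e^\lambda-1\qquad(w\ge0).\tag{3.3}$$

These follow, in turn, from $\psi''(w)=1/w$, from $\psi(w)\ge\frac12w\ln w$ for $w\ge e^2$, and from Fenchel's inequality. Recall also that the divergence of a measure from a product measure is at least the sum of the divergences of the marginals.

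**Lemma 3.** *Let $\pi$ be a probability measure on $\mathcal J$ with marginals $\pi_i$ and $\mathrm{KL}(\pi\|u)\le K$. Then, for every set $I$ of pairs $(i,j)$,*

$$\sum_{i,j}\pi_i(j)^2\le\frac{e^2m}N+\frac{2K}{\ln N},\qquad \sum_{(i,j)\in I}\pi_i(j)\le\frac2{\ln N}\Big(K+\frac{|I|}{\sqrt N}\Big).$$

*Proof.* The numbers $w_{ij}:=N\pi_i(j)\in[0,N]$ satisfy $\sum w_{ij}=mN$ and $\sum\psi(w_{ij})\le NK$. For the first bound, use $w^2\le e^2w$ when $w\le e^2$, and (3.2) with $M=N$ otherwise. For the second, use (3.3) with $\lambda=\frac12\ln N$. ∎

**Lemma 4.** *Let $v:=m/N+\rho(\min\{m,\Lambda/\ln N\})$. For $y\ge1$, with probability at least $1-e^{-y}$,*

$$|\rho_{\hat P}(G)-\mathbb E\rho_{\hat P}(G)|\lesssim\sqrt{vy}.$$

*If $\rho$ is concave in the distribution, then $\mathbb E\rho_{\hat P}(G)\le\rho_P(G)$.*

*Proof.* The integral with respect to $\mu$ in (2.1) equals $\int_0^1\sigma_\mu(s)F^{-1}(1-s)\,ds$, where $\sigma_\mu(s):=\int_{[s,1]}t^{-1}d\mu(t)$ is a nonincreasing density. Let $\pi_{(l)}$ be its integral over $((l-1)N^{-m},lN^{-m}]$. Then

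$$\rho_{\hat P}(G)=\max_{\pi\in\Pi}\sum_J\pi_JG(D_J),$$

where $\Pi$ is the closure of the set of all rearrangements of these weight vectors, $\mu\in\mathcal K$. Since $\pi_{(l)}\le1/l$,

$$\sum_l\pi_{(l)}\ln(N^m\pi_{(l)})\le\int_0^1\sigma_\mu(s)\min\{\ln(1/s),m\ln N\}\,ds.$$

So $\mathrm{KL}(\pi\|u)\le\rho(\min\{\Lambda,m\ln N\})$ on $\Pi$. If $\pi$ is a maximizer at $D$, then bounded differences give the hypothesis of (C1) with $\alpha_{ij}=\pi_i(j)$. Lemma 3 gives $\sum\alpha_{ij}^2\lesssim v$, which proves the first claim.

The second claim is Jensen's inequality. It suffices to apply it in finite dimensions, because rounding $G$ to a grid of mesh $\eta$ changes $\rho$ by at most $\eta$. ∎

### 3.2. Bias of the Average Value-at-Risk.

The next estimate is the main step. Put

$$\omega(L):=1+a+\frac{\sqrt{mL}}N+\frac L{\ln N}.$$

**Proposition 5.** *For $t=e^{-L}\in(0,1]$ we have $\Phi_t-\mathbb E\hat\Phi_t\lesssim\omega(L)$.*

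*Proof.* Suppose first that $t\le1/2$.

*Step 1: a smoothed quantile.* Let $f(z):=[1-e^{-z}]_+$. For an array $y=(y_J)_{J\in\mathcal J}$, let $q(y)$ be the unique solution $q$ of

$$N^{-m}\sum_Jf(y_J-q)=t.$$

This is the $(1-t)$-quantile of $y_J-\Lambda$ for $J\sim u$. With $q=q(y)$, define

$$B:=\{J:y_J\ge q\},\qquad b:=N^{-m}\sum_{J\in B}e^{q-y_J},\qquad \pi^y_J:=\frac{e^{q-y_J}\mathbf 1_B(J)}{N^mb}.$$

Then $\pi^y$ is a probability measure and $u(B)=t+b$. For any other array $y'$ we claim that

$$q(y)-q(y')\le\ln\sum_J\pi^y_Je^{y_J-y'_J}.\tag{3.4}$$

Indeed, call the right hand side $h$. Since $f(z)\ge\max\{0,1-e^{-z}\}$,

$$N^{-m}\sum_Jf(y'_J-q+h)\ge u(B)-be^{-h}\sum_J\pi_J^ye^{y_J-y'_J}=u(B)-b=t.$$

Hence $q(y')\ge q-h$.

Now let $y$ be 1-Lipschitz for the Hamming distance on $\mathcal J$. Let $\partial B$ be the set of points of $B$ that have a neighbor outside $B$. Join two independent uniform indices by changing one coordinate at a time. Every point of this path is uniform, so $u(B)(1-u(B))\le m\,u(\partial B)$. On $\partial B$ we have $y_J<q+1$, and thus $u(\partial B)\le eb$. Therefore

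$$(t+b)(1-t-b)\le emb.$$

Treating $b\ge1/4$ and $b<1/4$ separately, we get $b\ge t/(11m)$. The density of $\pi^y$ with respect to $u$ is at most $1/b$, so

$$\mathrm{KL}(\pi^y\|u)\le K:=L+\ln(11m).\tag{3.5}$$

*Step 2: dependence on the data.* Put $\hat q(D):=q(y)$ for $y_J=G(D_J)$. This array is 1-Lipschitz. By (3.4), changing entry $(i,j)$ lowers $\hat q$ by at most $\ln(1+(e-1)\pi_i^y(j))\le2\pi_i^y(j)$. Lemma 3, (3.5) and (C2) give

$$\ln\mathbb Ee^{\lambda(\hat q-\mathbb E\hat q)}\le\lambda^2v_0\quad(\lambda>0),\qquad v_0:=\frac{4e^2m}N+\frac{8K}{\ln N}.\tag{3.6}$$

Next let $D$ and $D'$ differ on a set $I$ of entries, and let $y,y'$ be their arrays. All arrays on the segment $[y,y']$ are 1-Lipschitz. Apply (3.4) along a partition of this segment and let the mesh tend to zero. This bounds $q(y)-q(y')$ by the supremum of $\sum_J\pi_J|y_J-y'_J|$ over all $\pi$ with $\mathrm{KL}(\pi\|u)\le K$. That sum is at most $\sum_{(i,j)\in I}\pi_i(j)$, so by Lemma 3

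$$\hat q(D)-\hat q(D')\le\frac2{\ln N}\Big(K+\frac{|I|}{\sqrt N}\Big).\tag{3.7}$$

*Step 3: planting.* Let $Y:=G-\Lambda$. Under either $P$ or $\hat P$,

$$\mathsf{AV@R}_t(G)-1\le\mathsf{AV@R}_t(Y)\le\mathsf{AV@R}_t(G).$$

Let $q^*$ be the $(1-t)$-quantile of $Y$ under $P$. Put $\zeta:=f(G-q^*)/t$ and $W:=\hat P\zeta$. Then $\zeta$ is a density with respect to $P$, and $\zeta\le e^L$. We have

$$\mathsf{AV@R}_t^{\hat P}(Y)=\hat q+t^{-1}\mathbb E_{\hat P}[Y-\hat q]_+\ge t^{-1}\mathbb E_{\hat P}[Y\mathbf 1\{Y>q^*\}]-\hat q\,(W-1).$$

The first term on the right has mean $\mathsf{AV@R}_t^P(Y)$. Hence

$$\Phi_t-\mathbb E\hat\Phi_t\le1+\mathbb E[\hat qW]-\mathbb E\hat q.\tag{3.8}$$

Take $X\sim\zeta P$ and $J\sim u$, independent of each other and of $D$. Let $D^X$ be $D$ with each entry $(i,J_i)$ replaced by $X_i$. Given $J$, the law of $D^X$ has density $\zeta(D_J)$ with respect to the law of $D$. Its unconditional density is therefore $W$, and $\mathbb E[\hat qW]=\mathbb E\hat q(D^X)$.

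*Step 4: removing the planted point.* Let $p_i$ be the conditional density of $X_i$ given $X_1,\dots,X_{i-1}$, with respect to $P_i$. By the chain rule,

$$\sum_i\mathbb E\,P_i\psi(p_i)=\mathrm{KL}(\zeta P\|P)\le L.$$

Set $X'_i:=X_i$ with probability $\min\{1,2/p_i(X_i)\}$, and otherwise draw $X'_i$ afresh from $P_i$. Given the past, a redraw has probability $P_i[p_i-2]_+$. This is at most $P_i\psi(p_i)$ by (3.3) with $\lambda=1$. So $\mathbb E\,d(X,X')\le L$. Planting $X$ and $X'$ at the same $J$, we obtain from (3.7)

$$\mathbb E\hat q(D^X)-\mathbb E\hat q(D^{X'})\le4K/\ln N.\tag{3.9}$$

Given the past, the density $p_i'$ of $X_i'$ equals $\min\{p_i,2\}$ plus a constant. By (3.1) and monotonicity of $\psi$ on $[1,\infty)$, we have $\operatorname{Var}_{P_i}(p_i')\le4P_i\psi(p_i)$. Row $i$ of $D^{X'}$ has conditional density $N^{-1}\sum_jp_i'(\xi_{ij})$ with respect to $P_i^N$. Its $\chi^2$-divergence, and hence its Kullback–Leibler divergence, is at most $4P_i\psi(p_i)/N$. By the chain rule and convexity of $\mathrm{KL}$, the law of $D^{X'}$ has divergence at most $4L/N$ from the law of $D$. The variational formula for $\mathrm{KL}$ and (3.6) now yield

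$$\mathbb E\hat q(D^{X'})-\mathbb E\hat q\le\inf_{\lambda>0}\frac{4L/N+\lambda^2v_0}{\lambda}=4\sqrt{\frac{v_0L}N}\lesssim\frac{\sqrt{mL}}N+\frac K{\ln N}.\tag{3.10}$$

Since $\ln(11m)\le\ln(11N)+a$, we have $K/\ln N\lesssim\omega(L)$. So (3.8)–(3.10) prove the claim for $t\le1/2$.

For $1/2<t<1$ put $s:=1-t$ and use the identity $t\,\mathsf{AV@R}_t(G)=\mathbb EG+s\,\mathsf{AV@R}_s(-G)$. The mean is estimated without bias, so the bias at $t$ is $\lesssim s\,\omega(\ln(1/s))\lesssim1+a$. At $t=1$ the bias is zero. ∎

**Lemma 6.** *Put $\bar\omega_t:=1+a+\delta(\ln(1/t))$. Then $\mathbb E|\hat\Phi_t-\Phi_t|\lesssim\bar\omega_t$. Moreover, there is a random variable $\Theta\ge0$ with $\mathbb E\Theta\lesssim\sqrt{\ln N}$ such that $\hat\Phi_t-\Phi_t\le\Theta\bar\omega_t$ for all $t\in(0,1]$.*

*Proof.* Let $L=\ln(1/t)$. The error is at most $m$, and $\min\{m,\omega(L)\}\le2\bar\omega_t$. It therefore suffices to prove both claims with $\omega(L)$ in place of $\bar\omega_t$. For $\mathsf{AV@R}_t$, the quantity $v$ of Lemma 4 is at most $v(L):=m/N+(1+L)/\ln N$, and

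$$\sqrt{v(L)}\,\big(1+\sqrt{L/N}\big)\lesssim\omega(L).\tag{3.11}$$

The first claim follows from Lemma 4 and Proposition 5.

For the second, put $t_{-1}:=1$, and for $k\ge0$ put $t_k:=(1+e^{k/N}/N)^{-1}$ and $L_k:=\ln(1/t_k)$. The bounded differences inequality gives $\Phi_t-PG\le\sqrt{mL/2}$. In particular $\Phi_{t_0}-\Phi_1\le a$. The function $t(\Phi_t-PG)$ is concave and vanishes at $t=1$, so its ratio to $1-t$ is nondecreasing. For $k\ge1$ this gives

$$\Phi_{t_k}-\Phi_{t_{k-1}}\le(1-e^{-1/N})(\Phi_{t_k}-PG)\le\sqrt{mL_k}/N.$$

Apply Lemma 4 at each $t_k$ with $y+2\ln(k+2)$ in place of $y$. Since $k\le N(L_k+\ln N)$, we have $\ln(k+2)\lesssim\ln N+L_k/N$. By (3.11), with probability at least $1-e^{-y}$,

$$\hat\Phi_{t_k}-\Phi_{t_{k-1}}\lesssim\sqrt{y+\ln N}\ \omega(L_k)\qquad\text{for all }k\ge0.$$

For $t\in[t_k,t_{k-1}]$ the left hand side dominates $\hat\Phi_t-\Phi_t$. Also $L_k\le L+1/N$, so $\omega(L_k)\lesssim\omega(L)$. Integrating over $y$ completes the proof. ∎

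### 3.3. Levels above $1/N$.

The constant term in $\bar\omega_t$ is too large when $a$ and $r$ are both small. The following lemma removes it. For $\mu\in\mathcal K$ put

$$B_\mu:=\int_{(1/N,1]}(\hat\Phi_t-\Phi_t)\,d\mu(t).$$

**Lemma 7.** *If $a\le1/4$, then $\mathbb E|B_\mu|\lesssim a+r$ for each $\mu\in\mathcal K$, and $\mathbb E\sup_\mu|B_\mu|\lesssim(a+r)\ln N$.*

*Proof.* Let $S(z):=P(G>z)$ and $\hat S(z):=\hat P(G>z)$, and let $\tau(z)$ be the standard deviation of $\hat S(z)$. If $f=\sum_If_I$ is the Hoeffding decomposition of a function $f$, then $\operatorname{Var}(\hat Pf)=\sum_{I\ne\emptyset}N^{-|I|}Pf_I^2$ (cf. [11]). Hence

$$\tau^2\le S/N,\qquad \tau^2\le V/N+S/N^2,\tag{3.12}$$

where $V(z):=\sum_i\operatorname{Var}P(G>z\mid\xi_i)$.

Fix component $i$ at any value and draw the others from their empirical marginals. The probability that $G>z$ then lies between $\hat S(z+1)$ and $\hat S(z-1)$. The Efron–Stein inequality, applied to the rows of $D$, gives

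$$\tau(z)\le a\|\hat S(z-1)-\hat S(z+1)\|_2\le a\big[S(z-1)-S(z+1)+\tau(z-1)+\tau(z+1)\big].$$

For $s\ge1/N$ let $I_s$ be the integral of $\tau$ over $\{z:S(z-1)\le s\}$. It is finite because $G$ is bounded. Integrating the last display gives $I_s\le a(2s+\sqrt{s/N}+2I_s)$. Thus

$$I_s\le6as,\qquad \int_{\{S\le s\}}\tau\,dz\le6as+\sqrt{s/N}.\tag{3.13}$$

Let $g(s):=\int_{(1/N,1]}\min\{1,s/t\}\,d\mu(t)$, so that $B_\mu=\int[g(\hat S)-g(S)]\,dz$. The function $g\le\mathfrak p$ is concave, nondecreasing and linear on $[0,1/N]$, with $g(0)=0$. With $\bar S:=\max\{S,1/N\}$ it follows that

$$|g(\hat S)-g(S)|\le\frac{\mathfrak p(\bar S)}{\bar S}\,|\hat S-S|.\tag{3.14}$$

The right hand side does not depend on $\mu$. By (3.13), its expected integral is $\lesssim a+r$ over $\{S\le1/N\}$, and also over each of the $O(\ln N)$ nonempty sets $\{2^j/N<S\le2^{j+1}/N\}$. This proves the second claim.

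For the first claim it remains to treat $\{S>1/N\}$. Call such a point $z$ *regular* if $S(z-1)\le4S(z)$, and *steep* otherwise.

Consider the regular points. Fix $t>1/N$, and let $e_t(z):=\mathbb E|\min\{1,\hat S/t\}-\min\{1,S/t\}|$. Where $S\le2t$ we have $e_t\le\tau/t$, which contributes at most $I_{8t}/t\lesssim a$ to the integral of $e_t$. Where $s<S\le2s$ with $s=2^jt$ and $j\ge1$, Chebyshev's inequality and (3.12) give

$$e_t\le\frac{4\tau^2}{S^2}\le\frac{4\tau}{s\sqrt{Ns}}.$$

This contributes at most $4I_{8s}/(s\sqrt{Ns})\lesssim a2^{-j/2}$. Summing over $j$ and integrating with respect to $\mu$, the regular points contribute $\lesssim a$ to $\mathbb E|B_\mu|$.

At a steep point put $S_-:=S(z-1)$ and $M:=S_-/S>4$. By bounded differences, the marginal densities $w_i$ of $P(\cdot\mid G>z)$ are at most $M$. They satisfy $\sum_iP_i\psi(w_i)\le\ln(1/S)$. By (3.1) and (3.2),

$$V=S^2\sum_iP_i(w_i-1)^2\lesssim S^2\frac M{\ln M}\ln\frac1S\le SS_-\ln\frac e{S_-}\lesssim S\sqrt{S_-}.$$

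By (3.12), the mean of (3.14) is at most $r\tau\sqrt{N/S}\lesssim r(S_-^{1/4}+N^{-1/2})$. On any lattice $z_0+\mathbb Z$, the $j$-th steep point has $S_-\le4^{1-j}$, and there are $O(\ln N)$ steep points. Summing over the lattice and integrating over $z_0\in[0,1)$, the steep points contribute $\lesssim r$. ∎

*Proof of Theorem* 2(i). Since $\delta$ is nondecreasing, $\delta(\ln(1/t))\le\mathsf{AV@R}_t(\delta(\Lambda))$. So every $\mu\in\mathcal K$ satisfies

$$\int\delta(\ln(1/t))\,d\mu(t)\le\rho(\delta(\Lambda)),\qquad \mu((0,1/N])\le\mathfrak p(1/N)\le r.$$

If $a>1/4$, apply Lemma 6 on all of $(0,1]$. Otherwise apply it on $(0,1/N]$, and use Lemma 7 on the rest. In both cases $E_\mu:=\int(\hat\Phi_t-\Phi_t)\,d\mu(t)$ satisfies

$$\sup_\mu\mathbb E|E_\mu|\lesssim\mathcal R,\qquad \mathbb E\sup_\mu[E_\mu]_+\lesssim\mathcal R\ln N.$$

Choosing $\mu$ arbitrarily close to optimal for $\rho_P(G)$ gives $\mathbb E[\rho_P(G)-\rho_{\hat P}(G)]_+\lesssim\mathcal R$. The opposite deviation is at most $\sup_\mu[E_\mu]_+$. If $\rho$ is concave in the distribution, Lemma 4 shows that the mean upward deviation does not exceed the mean downward deviation. ∎

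## 4. Lower bound.

Call $\Delta$ a *hidden gap* if there are a function $G$ with bounded differences, a number $c$, and two priors on product measures with the following properties:

- $\rho_P(G)\le c$ under the first prior, and $\rho_P(G)\ge c+\Delta$ under the second;
- the two resulting laws of $D$ are within total variation distance $1/2$.

Any test between these priors has average error at least $1/4$. Thus every estimator has expected error at least $\Delta/8$ for some $P$. Let $\Gamma$ be the supremum of all hidden gaps.

**Lemma 8.** *For every $k\ge1$ there are a subgroup $\mathcal C_k$ of $\{\pm1\}^k$ and a coset $\mathcal C_k'$ at Hamming distance more than $k/10$ from it, with the following property.*

*Let $k$ range over a finite set of positive integers, and let $\nu_k^+,\nu_k^-$ be distributions within total variation distance $2^{-30}$. Given vectors $\theta^k\in\{\pm1\}^k$, observe independent variables with laws $\nu_k^{\theta^k_b}$, $b=1,\dots,k$. Draw the $\theta^k$ independently and uniformly, either all from $\mathcal C_k$ or all from $\mathcal C'_k$. Then the two laws of the observations are within total variation distance $1/3$.*

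*Proof.* A Hamming ball of radius $k/10$ has cardinality $\beta<2^{k/2}$. Take a maximal binary linear code whose nonzero words have weight more than $k/10$. By maximality it has at least $2^k/\beta$ words. Its dual code $\mathcal C_k$ then has at most $\beta$ words. As $\beta^2<2^k$, some coset $\mathcal C_k'$ is at distance more than $k/10$ from $\mathcal C_k$. By the distance of the first code, a uniform element of any coset of $\mathcal C_k$ is uniform on each set of at most $k/10$ coordinates.

Write $\nu_k^\pm=(1-2^{-30})\nu_k+2^{-30}\tilde\nu_k^\pm$, with $\nu_k$ common to both signs. Call a coordinate revealed if the second term is used. This event does not depend on $\theta^k$. More than $k/10$ coordinates of $\theta^k$ are revealed with probability at most $2^k2^{-3k}=4^{-k}$. Outside these events the two laws coincide, and $\sum_k4^{-k}\le1/3$. ∎

**Proposition 9.** *We have $\Gamma\gtrsim\mathcal R$.*

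*Proof. Step 1: the terms $a$ and $r$.* Let $G$ be the sum of $l\le m$ Bernoulli components with common parameter $\sin^2\vartheta$. The other components are constant. Fix $t\le1$ with $lNt\ge1$, and move $\vartheta$ from $0$ to $\arcsin\sqrt t$ in $\lceil4\sqrt{lNt}\rceil$ equal steps. Each step has length $h\le\pi/(8\sqrt{lN})$. Consecutive laws of $D$ have Hellinger affinity $(\cos h)^{lN}\ge1-\pi^2/128$, so their total variation distance is below $1/2$. Some step gains at least the average increase of $\rho_P(G)$. Hence

$$\Gamma\gtrsim\rho(\mathrm{Bin}(l,t))/\sqrt{lNt}.$$

Taking $(l,t)=(m,1)$, and then $l=1$, gives $\Gamma\gtrsim a+r$.

*Step 2: rare values.* Let $\eta:=2^{-30}/N\ge N^{-31}$. Component $i$ is a vector of independent entries $\xi_i^k$, $k=i,\dots,m$. The entry $\xi_i^k$ equals $\theta_i^k$ with probability $\eta$, and $0$ otherwise. Define

$$G(\xi):=\max_{k\le m}\ \max_{c\in\mathcal C_k}\big[\,\#\{i\le k:\xi_i^k=c_i\}-0.9k\,\big]_+.$$

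This function has bounded differences. The $N$ observations of $\xi_i^k$ all vanish with probability at least $1-2^{-30}$, so Lemma 8 applies.

If all $\theta^k\in\mathcal C_k'$, then $G=0$ almost surely. If all $\theta^k\in\mathcal C_k$, then $P(G\ge k/10)\ge\eta^k$ for every $k\le m$. In that case $10G$ stochastically dominates $\min\{m,\lfloor\Lambda/(31\ln N)\rfloor\}$. Since $\lfloor y\rfloor\le31\lfloor y/31\rfloor+31\cdot\mathbf 1\{y\ge1\}$ for $y\ge0$,

$$\rho(\min\{m,\lfloor\Lambda/\ln N\rfloor\})\lesssim\Gamma+\mathfrak p(1/N)\lesssim\Gamma.\tag{4.1}$$

*Step 3: small shifts.* We show that

$$N^{-1}\rho(\min\{m,\sqrt{m\Lambda}\})\lesssim\Gamma.\tag{4.2}$$

Put $z_k:=2^{40}\sqrt{mNk}$. If $z_1\ge m$, the left hand side is at most $m/N\lesssim a$, and we are done. Otherwise let $k$ range over those of the numbers $1,4,16,\dots$ for which $z_k<m$. Then $k\le m$, and the intervals $[z_k,2z_k)$ cover $[z_1,m)$.

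Let $U_i^k$ be independent variables with density $\cos^2(\pi x/2)$ on $[-1,1]$. Let $T$ be a sum of $m$ such variables, with tail $\bar F(z):=\Pr(T>z)$. This tail is log-concave, $\bar F(0)=1/2$, and $\bar F(z)\le e^{-z^2/(2m)}$ for $z\ge0$. Comparing slopes of $\ln\bar F$ gives

$$\bar F(z+y)\le e^{-yz/(4m)}\bar F(z),\qquad z\ge2\sqrt m,\ y\ge0.\tag{4.3}$$

For each $k$, choose $k$ disjoint blocks of $n_k:=\lfloor m/k\rfloor$ components. Put

$$\gamma_k:=\frac{2^{-32}}{\sqrt{n_kN}},\qquad s_k:=\gamma_kn_kk\ge2^{-33}\sqrt{mk/N}.$$

Component $i$ has one entry for each $k$. This entry is $\xi_i^k:=U_i^k+\gamma_k\theta_b^k$ if $i$ lies in block $b$, and $\xi_i^k:=U_i^k$ if $i$ lies in no block.

The square root of the above density has a derivative of $L_2$ norm $\pi/2$. So the square roots of its shifts by $\pm\gamma_k$ are at $L_2$ distance at most $\pi\gamma_k$. The two possible laws of the $n_kN$ observations of a block are therefore within total variation distance $\pi\gamma_k\sqrt{n_kN}\le2^{-30}$. Lemma 8 applies again.

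For $c\in\mathcal C_k$ let $c(i):=c_b$ on block $b$, and $c(i):=1$ outside the blocks. Define

$$H_k:=\max_{c\in\mathcal C_k}\sum_{i=1}^mc(i)\xi_i^k-s_k,\qquad G:=\max\Big\{z_1,\ \max_k\min\{H_k,\,2H_k-z_k,\,2z_k\}\Big\}.$$

The entries lie in $[-2,2]$, so $G/8$ has bounded differences. For fixed $c$, the sum in $H_k$ is distributed as $T+\gamma_kn_k\langle c,\theta^k\rangle$.

Suppose that all $\theta^k\in\mathcal C_k$. Taking $c=\theta^k$ gives $P(H_k>z)\ge\bar F(z)$. For $z\in[z_k,2z_k)$, the event $H_k>z$ implies $G>z$. Hence $G$ stochastically dominates $Y:=\max\{T,z_1\}$.

Suppose instead that all $\theta^k\in\mathcal C_k'$. Then $\langle c,\theta^k\rangle\le0.8k$ for every $c\in\mathcal C_k$. For $z\ge z_k/2$, a union bound and (4.3) give

$$P(H_k>z)\le2^k\bar F(z+s_k/5)\le2^ke^{-s_kz_k/(80m)}\bar F(z+s_k/10)\le2^{-k}\bar F(z+s_k/10),$$

because $s_kz_k\ge128mk$. If $G>z\ge z_1$, then $H_k>\max\{z,z_k/2\}$ for some $k$ with $2z_k>z$. For such $k$ we have $s_k/10\ge\kappa z$, where $\kappa:=2^{-78}/N$. Summing over $k$ gives $P(G>z)\le\bar F((1+\kappa)z)$. So $G$ is stochastically dominated by

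$$\max\{T/(1+\kappa),z_1\}\le Y/(1+\kappa)+\kappa z_1.$$

The two cases show that $8\Gamma\ge\kappa\rho(Y)/2-\kappa z_1$. Thus $\rho(Y)/N\lesssim\Gamma+a\lesssim\Gamma$.

To bound $Y$ from below, split the summands of $T$ into $l\le m$ groups, each of size at least $m/(2l)$. By symmetry and the Paley–Zygmund inequality, each group sum exceeds $c_1\sqrt{m/l}$ with probability at least $e^{-c_2}$, where $c_1,c_2>0$ are universal. So $\Pr(T\ge c_1\sqrt{ml})\ge e^{-c_2l}$ for $l=1,\dots,m$. As also $Y\ge\sqrt m$, the variable $Y$ stochastically dominates a universal multiple of $\min\{m,\sqrt{m\Lambda}\}$. This proves (4.2).

*Step 4.* If $L\le N$, then $\sqrt{mL}/N\le a$. If $L>\max\{m,N\}$, then $\sqrt{mL}/N\le L/N\le\lfloor L/\ln N\rfloor$. In all cases

$$\delta(L)\le a+N^{-1}\min\{m,\sqrt{mL}\}+2\min\{m,\lfloor L/\ln N\rfloor\}.$$

Subadditivity of $\rho$, Step 1, (4.1) and (4.2) give $\mathcal R\lesssim\Gamma$. ∎

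This proves Theorem 2(ii).

## 5. Implications of independence.

### 5.1. Sample Average Approximation method.

Call $\mathcal X_0\subset\mathcal X$ a *$\gamma$-net for $G$* if every $x\in\mathcal X$ has some $x_0\in\mathcal X_0$ with $\sup_\xi|G(x,\xi)-G(x_0,\xi)|\le\gamma$. A finite $\mathcal X$ is its own $0$-net. If $\mathcal X\subset\mathbb R^n$ has diameter $R$ and $G$ is $\ell$-Lipschitz in $x$, there is a $\gamma$-net with at most $(1+2\ell R/\gamma)^n$ points.

**Theorem 10.** *Let $\rho$ be concave in the distribution and let $P$ be a product measure. Suppose that every $G(x,\cdot)$ has bounded differences and that there is a $\gamma$-net with $M\ge2$ points. Then any measurable minimizer $\hat x$ of $\rho_{\hat P}(G(x,\cdot))$ satisfies*

$$\mathbb E\rho_P(G(\hat x,\cdot))-\inf_{x\in\mathcal X}\rho_P(G(x,\cdot))\lesssim\gamma+\min\{M\mathcal R,\ \mathcal R+\sqrt{v\ln M}\},$$

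*with $v$ as in Lemma 4. Conversely, there is such a problem with two decisions for which every decision rule has expected optimality gap $\gtrsim\mathcal R$ for some product measure.*

*Proof.* The optimality gap is at most $4\gamma$ plus twice the largest estimation error on the net. Theorem 2 bounds the mean of that maximum by a multiple of $M\mathcal R$. Theorem 2, Lemma 4 and a union bound give the other estimate.

For the converse, take a hidden gap $\Delta\gtrsim\mathcal R$ from Proposition 9. Let one decision have the corresponding loss $G$, and let the other have the constant loss $c+\Delta/2$. A wrong choice costs at least $\Delta/2$, and it is made with average probability at least $1/4$. ∎

### 5.2. Ambiguous chance constraints.

We now drop the assumption of bounded differences. For a Borel set $A\subset\Xi$ and an integer $k\ge0$, let

$$A^{[k]}:=\{\xi:d(\xi,A)\le k\}.$$

This set is analytic, and hence measurable after completion.

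**Theorem 11.** *Let $t\in(0,1)$ and $n_0:=1+\lceil4(4/t)^{1/(k+1)}\ln(1/t)\rceil$. For every $m$, every product measure $P$ and every Borel set $A$ with $P(A)\ge t$,*

$$\Pr\{\hat P(A^{[k]})\le t/2\}\le\exp(-\lfloor N/n_0\rfloor/64).$$

*Conversely, let $m>k$. There is an event $A$ such that any test of $P(A)\ge t$ against $P(A^{[k]})=0$ over product measures, with both error probabilities at most $1/4$, needs $N\ge t^{-1/(k+1)}/(2k+2)$.*

*Proof.* Put $M:=(4/t)^{1/(k+1)}$, $f(\xi):=M^{-d(\xi,A)}$ and $\bar f:=Pf\ge t$. Since $f\le\mathbf 1_{A^{[k]}}+t/4$, it suffices to bound the probability that $\hat Pf\le3\bar f/4$.

First let $N=n_0$ and $Z:=\hat Pf$. Let $\pi$ be the measure on $\mathcal J$ with density $f(D_J)/Z$ with respect to $u$, and put $w_{ij}:=N\pi_i(j)$. Then $\mathrm{KL}(\pi\|u)\le\ln(1/Z)$. Also $w_{ij}\le M$, since changing one component changes $f$ by a factor of at most $M$.

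Given the rows other than $i$, the variables $Zw_{ij}$, $j=1,\dots,N$, are independent and identically distributed, and their average is $Z$. The Efron–Stein inequality for rows, unbiasedness of the sample variance, and (3.1) give

$$\operatorname{Var}Z\le\frac1{N-1}\,\mathbb E\Big[\frac{Z^2}N\sum_{i,j}(w_{ij}-1)^2\Big]\le\frac{2M}{N-1}\,\mathbb E[Z^2\ln(1/Z)].$$

We have $Z^2\ln(\bar f/Z)\le Z(\bar f-Z)$, and the right hand side has nonpositive mean. Hence $\mathbb E[Z^2\ln(1/Z)]\le\ln(1/t)\,\mathbb EZ^2$. By the choice of $n_0$ we get $\operatorname{Var}Z\le\frac12\mathbb EZ^2$, that is, $\mathbb EZ^2\le2\bar f^2$. Since $Z\ge0$,

$$\mathbb Ee^{-\lambda Z}\le\exp(-\lambda\bar f+\lambda^2\bar f^2),\qquad\lambda>0.$$

For general $N$ we may assume $K:=\lfloor N/n_0\rfloor\ge1$, and we use Hoeffding's averaging argument [8]. Permute each row independently at random, and split the first $Kn_0$ columns into $K$ groups. This gives $K$ independent copies of $Z$, each with conditional mean $\hat Pf$ given $D$. By Jensen's inequality,

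$$\mathbb Ee^{-\lambda K\hat Pf}\le\exp(-K\lambda\bar f+K\lambda^2\bar f^2).$$

Markov's inequality with $\lambda=1/(8\bar f)$ gives the bound $e^{-K/64}$.

For the converse take binary components and $A:=\{\xi_1=\dots=\xi_{k+1}=1\}$. If all components vanish, then $P(A^{[k]})=0$. If instead the first $k+1$ are Bernoulli with parameter $t^{1/(k+1)}$, then $P(A)=t$. The two laws of $D$ are within total variation distance $N(k+1)t^{1/(k+1)}$, and a test as stated needs this to be at least $1/2$. ∎

Now let $C(x,\cdot)$ be Borel for each $x$, and consider the constraint

$$Q\{C(x,\xi)>0\}\le\varepsilon\qquad\text{for all }Q\in\mathfrak M(P).\tag{5.1}$$

As in [20, section 4.2], it says that $\mathfrak p(P\{C(x,\xi)>0\})\le\varepsilon$.

**Corollary 12.** *Let $P$ be a product measure, let $t,\beta\in(0,1)$ with $\mathfrak p(t)\le\varepsilon$, and let $C$ have a $\gamma$-net with $M$ points. Suppose that $N\ge n_0\lceil64\ln(M/\beta)\rceil$. Then, with probability at least $1-\beta$, every $x\in\mathcal X$ with*

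$$\hat P\big(\{C(x,\cdot)>-2\gamma\}^{[k]}\big)\le t/2\tag{5.2}$$

*satisfies* (5.1). *Moreover, any fixed $x$ with $P(\{C(x,\cdot)>-2\gamma\}^{[k]})\le\beta t/2$ satisfies* (5.2) *with probability at least $1-\beta$.*

*Proof.* Apply Theorem 11 to each event $A=\{C(x_0,\cdot)>-\gamma\}$ with $x_0$ in the net and $P(A)\ge t$, and take a union bound. If $x$ violates (5.1), then $P\{C(x,\xi)>0\}>t$. The event $A$ of its net point then has probability above $t$ and is contained in $\{C(x,\cdot)>-2\gamma\}$. Hence (5.2) fails. The last claim is Markov's inequality. ∎

EXAMPLE 5.1. For the Kullback–Leibler ball of radius $c$ we have $\mathfrak p(t)\le(c+\ln2)/\ln(1/t)$. So we may take $t=\exp(-(c+\ln2)/\varepsilon)$. With $k=0$ the sample size is exponential in $1/\varepsilon$. With $k=\lceil\ln(1/t)\rceil$ it is

$$O\Big(\frac{1+c}{\varepsilon}\,\ln\frac{eM}\beta\Big),$$

whatever the number and the distributions of the components. The price is protection against arbitrary changes in $k$ components, which is a budget of uncertainty in the sense of Bertsimas and Sim [2]. If $C(x,\cdot)$ has bounded differences, this protection costs an additional margin of at most $k$. When $k\ll m$, that is of lower order than the margin $\asymp\sqrt{mk}$ which a sum of $m$ fair bits needs at level $t$ even when $P$ is known.
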